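# Computational Optimality of Common Covariances for Kernel Ladders on Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common covariance replaces an adaptive kernel class by a single kernel. The replacement can discard much of the statistical advantage of adaptation, and finding the best one involves a nonconvex separation problem. We study, on every sample and in every dimension, how much of this loss a polynomial-time method can avoid.

One explicit semidefinite program produces a common covariance for the unrestricted depth-$L$ Brownian kernel ladder. Its trace is at most $C\log^6n$ times the optimal trace at depth $L+1$. Some loss is necessary: for $L\ge4$, approximating the optimum at the same depth within a small polynomial factor is NP-hard under randomised reductions. The program is governed by a facility-location cost in the least favourable Mahalanobis metric. This cost also controls linear minimax risks, Kolmogorov widths, and out-of-sample prediction.

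Under the learning-with-errors assumption, the same cost limits all polynomial-time estimators and all polynomial-time complexity certificates. For ladders with Lipschitz profiles, that is, norm-bounded networks with learned activations, no layer is lost. For such networks with three or more hidden layers, ridge regression with a label-independent kernel is minimax among polynomial-time estimators on every design, up to a factor $n^{o(1)}$.

## 1 Introduction and Main Results

### 1.1 The efficient adaptation problem

On a sample $\mathbf x=(x_1,\dots,x_n)$, the unit ball $B_L$ of depth-$L$ Brownian kernel ladders (BKLs) [2] is a union of ellipsoids. Mohammadigohari [1] studies the smallest trace of one covariance dominating the corresponding Gram family $\mathscr K_L(\mathbf x)$:
$$
\tau_L(\mathbf x)=\min\{\operatorname{tr}N:\ N\succeq K\text{ for all }K\in\mathscr K_L(\mathbf x)\}.
$$
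Every feasible $N$ gives a complexity bound, an approximation space, and a kernel estimator for the whole class.

Two questions decide the value of this approach. Can a nearly optimal $N$ be found and verified efficiently? When a single kernel is statistically wasteful, can another efficient method do better? We answer both up to one layer, the second under a standard cryptographic assumption. No geometric hypothesis is placed on the sample.

### 1.2 Main contributions

**R1: a global semidefinite certificate.** Theorem 3.1 gives a semidefinite program of size polynomial in $n$, $d$, and $L$. It returns a common covariance of trace $U$, where
$$
\tau_L(\mathbf x)\le U\le C\log^6 n\;\tau_{L+1}(\mathbf x).
$$
The constant is universal. Theorem 3.2 shows that a polynomial-time method cannot achieve this with $\tau_L$ on the right, for $L\ge4$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**R2: a geometric formula for the best kernel.** Theorems 4.1 and 4.2 compare the best risk of any linear estimator with a facility-location cost. For Lipschitz ladders the two agree up to logarithms, on every design and at every depth. Corollary 4.3 gives a corresponding approximation space.

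**R3: out-of-sample prediction.** Theorem 4.1 also gives an estimator that attains the population cost, up to an explicit additive term, without knowing the input distribution.

**R4: optimality among efficient methods.** Assuming learning with errors (LWE), Theorem 5.2 extends the lower bounds from kernels to all polynomial-size circuits. On every design, the certificate and the ridge estimator for depth $L\ge3$ are within $n^{o(1)}$ of anything efficiently achievable at depth $L+1$. For Lipschitz ladders of depth at least four, this holds at the same depth.

### 1.3 Relation to previous work

The closest work is [1]. Its upper certificates require a global separation oracle, a hypothesis on threshold sets, or a resistance relaxation that has no approximation guarantee. It lists verified relaxations and out-of-sample versions as open problems. The depth-two class is due to Follain and Bach [3].

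Lower bounds for linear methods go back to Barron [4]; see [5–8] for later separations between fixed and learned features. The formula obtained here applies to an arbitrary prescribed design and comes with a matching construction.

Cryptographic obstructions to learning are classical [16]. Kharitonov [17] obtained them for Boolean classes under broad families of fixed distributions, and [18, 19] treat neural networks. Kothari and Livni [20] relate efficient learning to efficient refutation of random labels. Our contribution is to locate the obstruction quantitatively on every design, at the value attained by a kernel method.

Several tools are borrowed:

- Passing to second moments of a class follows Donoho, Liu, and MacGibbon [9]. The trace of a matrix square root plays a similar dual role in [10].
- The local radius in Lemma B.1 comes from facility location [11, 12].
- We use random Fourier features [13], Gaussian hashing [14], and leave-one-out symmetrisation [15].
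- The pseudorandom table adapts the constructions of [22, 23].
- The NP-hardness proof starts from the set-cover reduction of [25].

### 1.4 Organization

Section 2 defines the classes. Section 3 treats certification, Section 4 linear estimation, and Section 5 general efficient methods. Section 6 records the limitations. All proofs are in the appendices.

## 2 Ladder Geometry

### 2.1 Notation and logical conventions

The input space $\mathcal X$ is the closed unit ball of $\mathbb R^d$, and $n\ge3$. The constants $c,C>0$ are universal unless stated otherwise. We write $\mathbf f=(f(x_i))_{i\le n}$ and $\vartheta_L=2^{1-L}$. Put
$$
\mathscr D=\{\Sigma\succeq0:\operatorname{tr}\Sigma\le1\},\qquad \|x\|_\Sigma=(x^\top\Sigma x)^{1/2}.
$$

| Role | Objects | Meaning |
|---|---|---|
| Adaptive classes | $B_L$, $\mathcal N_L$ | Brownian and Lipschitz ladder balls |
| Envelopes | $\mathcal E_\beta$, $\mathscr M_\beta$ | Hölder class and its covariance relaxation |
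| Certificates | $\tau$, $U_\beta$ | optimal trace and semidefinite value |
| Geometry | $\mathfrak F_\beta$ | least favourable facility-location cost |

Only the lower bounds of Section 5 use LWE.

### 2.2 Brownian and Lipschitz ladders

Let $k^{\rm B}(s,t)=(|s|+|t|-|s-t|)/2$. Its reproducing kernel Hilbert space (RKHS) consists of the absolutely continuous $g$ with $g(0)=0$ and finite norm $\|g'\|_{L^2}$.

A ladder starts from the space $H^{(1)}$ of linear functions, with the Euclidean norm. Given a probability measure $\mu_\ell$ on the unit sphere of $H^{(\ell)}$, the next space $H^{(\ell+1)}$ has kernel
$$
\int k^{\rm B}(u(x),u(x'))\,d\mu_\ell(u).
$$
The ball $B_L$ consists of the functions whose $H^{(L)}$ norm has infimum at most one over all ladders.

The Lipschitz ladder is defined by $\mathcal N_1=B_1$ and
$$
\mathcal N_{\ell+1}=\operatorname{conv}\{g\circ u:\ u\in\mathcal N_\ell,\ g(0)=0,\ \operatorname{Lip}(g)\le1\}.
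$$
Thus $\mathcal N_L$ consists of networks of arbitrary width with $L-1$ hidden layers and learned 1-Lipschitz activations. The weights entering a unit have Euclidean norm at most one in the first layer and $\ell_1$ norm at most one afterwards.

For a symmetric class $\mathcal F$, define
$$
h_{\mathcal F}(z)=\sup_{f\in\mathcal F}z^\top\mathbf f,\qquad
\tau(\mathcal F)=\min\{\operatorname{tr}N:\ N\succeq\mathbf f\mathbf f^\top\text{ for all }f\in\mathcal F\}.
$$
By [1, Theorem 2.1], $h_{B_L}(z)^2=\sup_{K\in\mathscr K_L(\mathbf x)}z^\top Kz$. Hence $\tau(B_L)=\tau_L(\mathbf x)$.

### 2.3 The Mahalanobis envelope

For $0<\beta\le1$, let $\mathcal E_\beta$ consist of the functions with $f(0)=0$ for which some $\Sigma\in\mathscr D$ satisfies
$$
|f(x)-f(y)|\le\|x-y\|_\Sigma^\beta\qquad(x,y\in\mathcal X).
$$
The matrix may depend on $f$.

**Lemma 2.1 (Envelope inclusions).** For $L\ge2$, we have $B_L\subseteq\mathcal E_{\vartheta_L}$ and $\mathcal N_L\subseteq\mathcal E_1$.

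**Definition 2.2 (Matched pairs).** The matched pairs $(\mathcal F,\beta)$ of depth $\ell\ge2$ are
$$
(B_\ell,\vartheta_{\ell-1})\qquad\text{and}\qquad(\mathcal N_\ell,1).
$$

Our general upper bounds hold on $\mathcal E_\beta$. The corresponding lower bounds hold on a class matched with $\beta$.

## 3 Semidefinite Certification

Let $\mathscr M_\beta(\mathbf x)$ be the set of $n\times n$ matrices $K\succeq0$ for which some $\Sigma\in\mathscr D$ satisfies
$$
K_{ii}\le\|x_i\|_\Sigma^{2\beta},\qquad
K_{ii}+K_{jj}-2K_{ij}\le\|x_i-x_j\|_\Sigma^{2\beta}\qquad(i,j\le n).
$$
The right sides are concave in $\Sigma$, so this compact set is convex. It contains $\mathbf f\mathbf f^\top$ for every $f\in\mathcal E_\beta$. Define
$$
U_\beta(\mathbf x)=\max_{K\in\mathscr M_\beta(\mathbf x)}\bigl(\operatorname{tr}K^{1/2}\bigr)^2. \tag{1}
$$

For $\beta=2^{-k}$, computing $\sqrt{U_\beta}$ is a semidefinite program of polynomial size. Indeed, $\operatorname{tr}K^{1/2}$ is the maximum of $\operatorname{tr}Z$ over symmetric $Z$ with $Z^2\preceq K$. Each power constraint is a chain of $k$ square-root constraints.

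**Theorem 3.1 (Certification within one layer).** If $K_*$ maximises (1), then
$$
N=(\operatorname{tr}K_*^{1/2})\,K_*^{1/2}
$$
has trace $U_\beta$ and dominates every member of $\mathscr M_\beta$. Conversely, every matched pair satisfies $U_\beta\le C\log^6n\;\tau(\mathcal F)$. In particular, for every sample and every $L\ge2$,
$$
\tau_L\le U_{\vartheta_L}\le C\log^6n\;\tau_{L+1},\qquad
\tau(\mathcal N_L)\le U_1\le C\log^6n\;\tau(\mathcal N_2).
$$

The second chain shows that depth changes the optimal trace of a Lipschitz ladder by at most a polylogarithmic factor. For Brownian ladders, the loss in the first chain cannot be eliminated.

**Theorem 3.2 (Hardness at the same depth).** For every $L\ge4$ there is $c_L>0$ such that approximating $\tau_L(\mathbf x)$ within a factor $n^{c_L}$ is NP-hard under randomised reductions. The input is a rational sample of arbitrary dimension.

## 4 Facility Location, Linear Estimation, and Common Subspaces

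For a probability measure $P$ on $\mathcal X$ and a price $t>0$, define
$$
\mathfrak F_\beta(P,t)=\sup_{\Sigma\in\mathscr D}\ \inf_{Z\subset\mathcal X\text{ finite}}
\Bigl\{t|Z|+\int\operatorname{dist}_\Sigma(x,Z\cup\{0\})^{2\beta}\,dP(x)\Bigr\}. \tag{2}
$$

We observe $Y_j=f(X_j)+\sigma G_j$ for $1\le j\le n$, with independent standard Gaussian noise, in one of two experiments.

- **(F) Fixed design.** Here $X_j=x_j$, the measure $P$ is the empirical measure, and $\sigma>0$ is arbitrary.
- **(R) Random design.** Here the $X_j$ are independent with law $P$, and $\sigma=1$.

In both cases put $t=\sigma^2/n$ and $\mathfrak F_\beta=\mathfrak F_\beta(P,t)$. Let $X_0\sim P$ be an independent test point, chosen by a uniform index in (F). Set
$$
R(\hat f,\mathcal F)=\sup_{f\in\mathcal F}\mathbb E\bigl(\hat f(X_0)-f(X_0)\bigr)^2 .
$$
For lower bounds in (R), we assume $\mathfrak F_\beta\ge n^{-2}$. For fixed $P\ne\delta_0$ this holds for all large $n$.

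An estimator is *linear* if $\hat f(X_0)=\sum_jA_jY_j$ with weights that do not depend on the responses. This includes ridge regression with any kernel chosen from the inputs or from $P$.

**Theorem 4.1 (Common estimators).** Let $0<\beta\le1$.

(a) In (F), let $K_\sigma$ maximise the concave function $\operatorname{tr}K(K+\sigma^2I)^{-1}$ over $\mathscr M_\beta(\mathbf x)$. The ridge estimator $\hat f_\beta=K_\sigma(K_\sigma+\sigma^2I)^{-1}Y$ satisfies
$$
R(\hat f_\beta,\mathcal E_\beta)\le4\,\mathfrak F_\beta .
$$

(b) In (R), let $A$ minimise
$$
J(A)=\max_{K\in\mathscr M_\beta(X_0,\dots,X_n)}\operatorname{tr}\bigl[(I-A)K(I-A)^\top\bigr]+\|A\|_{\rm F}^2
$$
over matrices with zero diagonal. The prediction $\hat f(X_0)=\sum_{j\ge1}A_{0j}Y_j$ satisfies, for every $P$,
$$
R(\hat f,\mathcal E_\beta)\le C\,\mathfrak F_\beta+C\Bigl(\frac{\log 2d}{n}\Bigr)^\beta .
$$

Both estimators are defined by convex programs that use only the observed inputs.

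**Theorem 4.2 (Lower bound for linear estimators).** In either experiment, every matched pair and every linear estimator satisfy
$$
R(\hat f,\mathcal F)\ge c\,\mathfrak F_\beta/\log^2n .
$$

For $\mathcal N_2$ the proof uses only single units $g(w^\top x)$. Thus, on every fixed design, linear estimators find one Lipschitz unit as hard as all of $\mathcal E_1$, up to logarithms.

Let $d_m(\mathcal F)$ be the Kolmogorov $m$-width of the sample traces in the norm $n^{-1/2}\|\cdot\|_2$.

**Corollary 4.3 (Common subspaces).** Let $(\mathcal F,\beta)$ be matched, let $m\ge1$, and suppose $d_m(\mathcal F)>0$. For a suitable $\sigma$, the span of at most $Cm\log^2n$ leading eigenvectors of $K_\sigma$ approximates all of $\mathcal E_\beta$ within $C\log n\;d_m(\mathcal F)$.

## 5 Optimality among Polynomial-Time Methods

### 5.1 Computational model

In this section $n\to\infty$. The dimension, the design, and the noise level in (F) may vary arbitrarily with $n$. Circuits may depend on all of them.

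An *efficient certifier* for $\mathcal F$ is a family of polynomial-size Boolean circuits. On input $z\in\{\pm1\}^n$, it outputs a binary number $\mathsf C(z)\ge h_{\mathcal F}(z)$. For uniform $z$, the number $\mathbb E\mathsf C(z)/n$ is the Rademacher bound it certifies. A common covariance gives the bound $(z^\top Nz)^{1/2}$, whose mean is at most $(\operatorname{tr}N)^{1/2}$.

An estimator is *efficient* if a polynomial-size randomised circuit computes the sign of $\hat f(X_0)$. The circuit receives each $X_j$ and each $Y_j$ through a separate encoding of polynomial length. This covers all polynomial-time algorithms acting on rounded data.

**Assumption 5.1 (Learning with errors).** For each constant $\gamma\ge1$, there are moduli $\kappa^\gamma\le q\le\kappa^{O(1)}$ and noise laws supported on integers of absolute value at most $q\kappa^{-\gamma}$, with the following property. Let $m=\kappa^{O(1)}$, let $A\in\mathbb Z_q^{m\times\kappa}$ and $s\in\mathbb Z_q^\kappa$ be uniform, and let $e$ have independent noise entries. Then polynomial-size circuits distinguish $(A,As+e)$ from a uniform pair with advantage at most $\kappa^{-\omega(1)}$.

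This is the usual polynomial-hardness assumption with polynomial modulus [21], with the Gaussian tails truncated.

### 5.2 The optimality theorem

**Theorem 5.2 (Lower bounds on every design).** Suppose Assumption 5.1 holds. Fix a matched pair of depth $\ell\ge4$ and a number $\eta>0$.

(a) Every efficient certifier for $\mathcal F$ satisfies $\mathbb E\mathsf C(z)\ge n^{-\eta}\sqrt{U_\beta(\mathbf x)}$ for all large $n$.

(b) In either experiment, every efficient estimator satisfies $R(\hat f,\mathcal F)\ge n^{-\eta}\mathfrak F_\beta$ for all large $n$.

Combining this with Theorems 3.1 and 4.1 gives the main conclusion.

**Corollary 5.3 (Computational optimality).** Suppose Assumption 5.1 holds. Fix $\eta>0$, a sequence of fixed designs, and an efficient estimator $\hat f$. For all large $n$,
$$
\begin{aligned}
R(\hat f_{\vartheta_L},B_L)&\le n^\eta R(\hat f,B_{L+1})&&(L\ge3),\\
R(\hat f_1,\mathcal N_L)&\le n^\eta R(\hat f,\mathcal N_L)&&(L\ge4).
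\end{aligned}
$$
The same comparisons hold between the certificate of Theorem 3.1 and any efficient certifier.

For regular inputs, Brownian ladders also lose no layer.

**Corollary 5.4 (Bounded densities).** Fix $d$, a depth $L\ge4$, and a law $P$ with bounded density. Put $s=2^{2-L}$. In (R), a histogram has risk $O(n^{-2s/(2s+d)})$ on $B_L$. Under Assumption 5.1, no efficient estimator attains a larger exponent.

**Remark 5.5 (The obstruction is computational).** For a class bounded by one, composition with all 1-Lipschitz maps vanishing at zero changes its Rademacher complexity $\mathfrak R$ to at most $C(n^{-1/2}+\mathfrak R\log^{3/2}n)$ [26, Theorem 4]. Hence $\mathfrak R(\mathcal N_L)\le n^{-1/2+o(1)}$ for fixed $L$.

Truncating the derivative approximates a unit Brownian profile within $1/\Lambda$ by a $\Lambda$-Lipschitz one. Optimising $\Lambda$ at each layer gives $\mathfrak R(B_L)\le n^{-2^{-L}+o(1)}$. Both classes therefore have dimension-free statistical rates. For bounded densities in large dimension, efficient methods miss these rates by a polynomial factor.

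## 6 Discussion, Limitations, and Open Problems

**Unconditional conclusions.** The cost (2) governs common covariances and linear risks on every sample. The comparison is tight up to logarithms for Lipschitz ladders, and up to logarithms and one layer for Brownian ladders.

**Conditional conclusions.** Under LWE, the looseness of a common covariance is shared by every efficient method, in the sense of Corollary 5.3. The statement holds for each design but takes the worst case over targets. Feature learning may still help on particular targets or on subclasses.

**Computational conclusions.** The relaxation needs no separation oracle for the recursive family. Some depth restriction in Theorem 5.2 is necessary. In fixed dimension, enumerating a net of directions certifies the depth-two bound $\mathbb Eh_{B_2}\le n^{1/2+o(1)}$ of [3]. On a grid, by contrast, $\sqrt{U_1}\ge c_dn^{1-1/d}$.

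**Open problems.** We do not know whether Theorem 5.2 holds at depth three. We also do not know whether, on an irregular sample, a circuit tailored to that sample can beat $\sqrt{\tau_L}$ polynomially at the same depth $L\ge4$. The logarithmic factors have not been optimised.

## Appendix A. Proofs for Ladder Geometry

**Proof of Lemma 2.1.** Let $\varrho_\ell$ be the kernel distance of $H^{(\ell)}$. The definition of $k^{\rm B}$ gives
$$
\varrho_{\ell+1}(x,y)^2=\int|u(x)-u(y)|\,d\mu_\ell(u)\le\varrho_\ell(x,y). \tag{3}
$$
With $\Sigma=\int ww^\top d\mu_1(w)$, Cauchy–Schwarz gives $\varrho_2(x,y)^2\le\|x-y\|_\Sigma$. Hence $\varrho_L(x,y)\le\|x-y\|_\Sigma^{\vartheta_L}$. All ladder functions vanish at zero. Compactness of $\mathscr D$ handles the infimum in the definition of $B_L$.

The class $\mathcal E_1$ contains $\mathcal N_1$ and is closed under the permitted compositions. It is convex by Jensen's inequality, with the matrices averaged. This proves the second inclusion. ∎

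**Lemma A.1 (Adding a layer).** Let $v_1,\dots,v_W$ belong to $H^{(\ell)}$ for one ladder, with norms at most $M$ and uniform norms at most $V$. Let the $g_j$ be $\Lambda$-Lipschitz with $g_j(0)=0$. The ladder has an extension in which
$$
\|g_j\circ v_j\|_{H^{(\ell+1)}}\le\Lambda\sqrt{2WMV}\qquad(j\le W).
$$

*Proof.* Discard zero functions, and let $\mu_\ell$ be uniform on the normalised $v_j$. By homogeneity, the new kernel dominates $(WM)^{-1}k^{\rm B}(v_j(x),v_j(x'))$. Make $g_j$ constant on each side of $[-V,V]$. Its Brownian norm is then at most $\Lambda\sqrt{2V}$. Neither pullback nor enlargement of a kernel increases an RKHS norm. ∎

In particular, if $\|v\|_\infty\le2$, adding an identity layer changes a norm bound $M$ to $2\sqrt M$. A bound $M$ at level two thus gives
$$
\|v\|_{H^{(\ell)}}\le4M^{\vartheta_{\ell-1}}. \tag{4}
$$

**Lemma A.2 (Mean oscillation).** Let $(X,X')$ be a random pair in $\mathcal X$, and let $I_w$ be the interval between $w^\top X$ and $w^\top X'$. Suppose $\mathbb E[\,|I_w|\mathbf 1_{I_w}(v)]\le\Delta$ for all unit $w$ and all $v\in\mathbb R$. Then, for $L\ge2$ and $f\in B_L$,
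$$
\mathbb E(f(X)-f(X'))^2\le\Delta^{2^{2-L}}.
$$

*Proof.* A feature map for $k^{\rm B}$ sends $t$ to the signed indicator of the interval between $0$ and $t$. A unit function in $H^{(2)}$ is therefore represented by some $\varphi$ in the unit ball of $L^2(\mu_1\otimes dv)$. Jensen and Cauchy–Schwarz give
$$
(f(X)-f(X'))^2\le\iint\varphi(w,v)^2|I_w|\mathbf 1_{I_w}(v)\,dv\,d\mu_1(w).
$$
Taking expectations proves the case $L=2$. By the equality in (3) and Cauchy–Schwarz, each further layer takes a square root of the bound. Homogeneity extends it to $B_L$. ∎

## Appendix B. Proofs for Facility Location and Linear Estimation

### B.1 Reduction to one scale

**Lemma B.1 (An unresolved scale).** In either experiment, suppose $\mathfrak F_\beta>0$. There are $\Sigma\in\mathscr D$, $r\in(0,1]$, and a Borel set $S$ such that
$$
r^{2\beta}\le\sigma^2,\qquad r^{2\beta}P(S)\ge c\,\mathfrak F_\beta/\log n, \tag{5}
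$$
and, for every $x\in S$,
$$
\|x\|_\Sigma\ge r,\qquad P\{y:\|y-x\|_\Sigma<r\}\le t\,r^{-2\beta}. \tag{6}
$$

*Proof.* Choose $\Sigma$ attaining at least half of the supremum in (2). All distances below refer to $\Sigma$.

Let $\rho(x)$ be the largest $\rho\in[0,\|x\|_\Sigma]$ such that
$$
\rho^{2\beta}P\{y:\|y-x\|_\Sigma<\rho\}\le t .
$$
It exists by left continuity. Inclusion of balls gives $\rho(y)\ge\rho(x)-\|x-y\|_\Sigma$, so $\rho$ is 1-Lipschitz. Put $v=\rho^{2\beta}$ and $\bar v=\int v\,dP$. Let $D_x$ be the closed ball in $\mathcal X$ with centre $x$ and radius $\rho(x)$.

We first construct a set of centres of cost $O(\bar v)$. If $\rho(x)<\|x\|_\Sigma$, maximality gives $v(x)P(D_x)\ge t$. Call such a point *stable* if $\rho\ge\rho(x)/2$ throughout $D_x$. A stable point satisfies $\int_{D_x}v\,dP\ge t/4$. Hence a maximal set $Z$ of stable points with disjoint balls is finite, and $t|Z|\le4\bar v$.

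If $y$ is stable, then $D_y$ meets $D_z$ for some $z\in Z$, say at $u$. We have $\rho(z)/2\le\rho(u)\le2\rho(y)$, so $\|y-z\|_\Sigma\le5\rho(y)$.

Now start at any $x$. While the current point is not stable and has $\rho<\|\cdot\|_\Sigma$, move within its ball to a point with less than half its radius. The process stops, because $v\ge t$ at every nonfinal point. The total displacement is at most $2\rho(x)$. The final point $y$ has $\rho(y)\le\rho(x)$, and is either stable or at distance $\rho(y)$ from zero. Therefore
$$
\operatorname{dist}_\Sigma(x,Z\cup\{0\})\le7\rho(x),\qquad \mathfrak F_\beta/2\le4\bar v+49\bar v .
$$

We next select a scale. On the support of $P$ we have $v\le\sigma^2$ and $v\le106n^2\bar v$. In (F), both follow because every atom has mass at least $1/n$. In (R), they follow from $v\le1$ and $\mathfrak F_\beta\ge n^{-2}$.

The points with $v<\bar v/2$ contribute at most $\bar v/2$ to the integral. The rest of the support splits into $O(\log n)$ sets $\{a\le v<2a\}$. Take for $S$ the one with the largest contribution, and put $r=a^{1/(2\beta)}$. This gives (5). Since $r\le\rho$ on $S$, it also gives (6). ∎

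### B.2 Proof of Theorem 4.2

Take $\Sigma,r,S$ from Lemma B.1. Put
$$
b=\frac r{\sqrt{4\log n}},\qquad\Gamma(x,y)=\exp\Bigl(-\frac{\|x-y\|_\Sigma^2}{2b^2}\Bigr).
$$
Then $\Gamma\le n^{-2}$ at distances at least $r$. Let $w\sim N(0,\Sigma)$, let $\phi$ be an independent uniform phase, and define
$$
F(x)=\cos(w^\top x/b+\phi)-\cos\phi .
$$
We have $F\in M(w)\mathcal F$, where $M(w)=4(\sqrt2\|w\|_2/b)^\beta$. This is immediate for $\mathcal N_\ell$, and follows from Lemma A.1 and (4) for $B_\ell$. Since $\mathbb E\|w\|_2^2\le1$, we have $\mathbb EM(w)^2\le32b^{-2\beta}$.

The kernel $\Gamma_0(x,y)=\Gamma(x,y)-\Gamma(x,0)\Gamma(0,y)$ is a Schur complement and hence positive semidefinite. Direct calculation gives
$$
2\,\mathbb EF(x)F(y)=\Gamma_0(x,y)+(1-\Gamma(x,0))(1-\Gamma(y,0)).
$$

The risk of a linear estimator at $f$ has the form $Q(f)+V$. Here $Q$ is a nonnegative quadratic form and $V$ does not depend on $f$. Thus $Q(F)\le M(w)^2(R(\hat f,\mathcal F)-V)$. Average this inequality and put $a^2=b^{2\beta}/64$. It follows that $R(\hat f,\mathcal F)$ is at least the expectation of the nonnegative quantity
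$$
a^2\Bigl[\Gamma_0(X_0,X_0)-2\sum_jA_j\Gamma_0(X_0,X_j)+\sum_{i,j}A_iA_j\Gamma_0(X_i,X_j)\Bigr]+\sigma^2\sum_jA_j^2 .
$$
Dropping the double sum and completing squares bounds this quantity below by
$$
a^2\Gamma_0(X_0,X_0)-a^4\sigma^{-2}\sum_j\Gamma_0(X_0,X_j)^2. \tag{7}
$$

Fix $X_0\in S$. Then $\Gamma_0(X_0,X_0)\ge1-n^{-4}$. Also $|\Gamma_0(X_0,y)|$ is at most one, and at most $n^{-2}$ when $\|y-X_0\|_\Sigma\ge r$. In both experiments, (5) and (6) give
$$
\mathbb E\Bigl[\sum_j\Gamma_0(X_0,X_j)^2\Bigm|X_0\Bigr]\le ntr^{-2\beta}+n^{-3}\le2\sigma^2r^{-2\beta}.
$$
The conditional mean of (7) is therefore at least $a^2/2$. Hence
$$
R(\hat f,\mathcal F)\ge a^2P(S)/2\ge c\,\mathfrak F_\beta/\log^{1+\beta}n.\qquad∎
$$

### B.3 Proof of Theorem 4.1

*Fixed design.* For $K\succeq0$ with eigenvalues $\lambda_j$, put
$$
\Phi_\sigma(K)=\sum_j\frac{\sigma^2\lambda_j}{\lambda_j+\sigma^2}
=\min_A\Bigl\{\operatorname{tr}\bigl[(I-A)K(I-A)^\top\bigr]+\sigma^2\|A\|_{\rm F}^2\Bigr\}.
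$$
The minimiser is $K(K+\sigma^2I)^{-1}$.

Let $K\in\mathscr M_\beta$ have witness $\Sigma$, and fix a finite set $Z$. Assign each sample point to a nearest member of $Z\cup\{0\}$. Let $\Pi$ project onto the vectors that are constant on each cell and zero on the cell of the origin. Its rank is at most $|Z|$.

In every other cell, compare the coordinates of $G\sim N(0,K)$ with the coordinate of the sample point nearest the centre. This gives
$$
\mathbb E\|G-\Pi G\|_2^2\le4\sum_i\operatorname{dist}_\Sigma(x_i,Z\cup\{0\})^{2\beta}.
$$
Taking $A=\Pi$ and optimising $Z$ proves
$$
\Phi_\sigma(K)\le4n\,\mathfrak F_\beta\qquad(K\in\mathscr M_\beta). \tag{8}
$$

Now let $A=K_\sigma(K_\sigma+\sigma^2I)^{-1}$. The gradient of $\Phi_\sigma$ at $K_\sigma$ is $(I-A)^2$. For $f\in\mathcal E_\beta$, first-order optimality gives $\|(I-A)\mathbf f\|_2^2\le\operatorname{tr}[(I-A)^2K_\sigma]$. Consequently
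$$
\|(I-A)\mathbf f\|_2^2+\sigma^2\|A\|_{\rm F}^2\le\Phi_\sigma(K_\sigma)\le4n\,\mathfrak F_\beta. \tag{9}
$$
This proves (a).

*Random design.* The function $J$ is strictly convex, so its minimiser is equivariant under permutations of the $n+1$ inputs. Exchangeability gives
$$
R(\hat f,\mathcal E_\beta)\le\frac{\mathbb E\min J}{n+1}. \tag{10}
$$

Put $\delta=\log(2d)/n$ and $E=\mathfrak F_\beta+2\delta^\beta$. For a Borel map $\pi:\mathcal X\to Z\cup\{0\}$ with $Z$ finite, consider
$$
|Z|/n+\int\bigl(\|x-\pi(x)\|_\Sigma^2+\delta\bigr)^\beta dP(x). \tag{11}
$$
This is concave and continuous in $\Sigma$ on the compact convex set $\mathscr D$. For each $\Sigma$, its infimum over $\pi$ is at most $\mathfrak F_\beta+\delta^\beta$. By the minimax theorem [28], some finitely supported law of $\pi$ makes the mean of (11) at most $E$ for all $\Sigma$ simultaneously.

Define a matrix $A^\pi$ as follows. Row $i$ averages the other sample points in the cell of $X_i$. It is zero if there are none, or if $\pi(X_i)=0$. Then $\|A^\pi\|_{\rm F}^2\le2|Z|$.

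For $K$ with witness $\Sigma$, put $e_i=\|X_i-\pi(X_i)\|_\Sigma^{2\beta}$. The mean squared increment between two points of one cell is at most $2(e_i+e_j)$. A singleton cell contributes at most one to $\operatorname{tr}[(I-A^\pi)K(I-A^\pi)^\top]$, and a point in the cell of the origin contributes at most $e_i$. This trace is therefore at most $|Z|+4\sum_ie_i$. By convexity in $A$,
$$
J(\mathbb E_\pi A^\pi)\le3\,\mathbb E_\pi|Z|+4\max_{\Sigma\in\mathscr D}\sum_i\mathbb E_\pi e_i. \tag{12}
$$

It remains to control the maximum. Let $\Sigma_*$ maximise the mean of (11), and put
$$
y_\pi(x)=\|x-\pi(x)\|_{\Sigma_*}^2+\delta,\qquad
V(x)=\mathbb E_\pi\bigl[y_\pi(x)^{\beta-1}(x-\pi(x))(x-\pi(x))^\top\bigr].
$$
First-order optimality gives
$$
\|\mathbb EV(X_0)\|_{\rm op}\le\operatorname{tr}\bigl(\Sigma_*\mathbb EV(X_0)\bigr)\le E .
$$
Also $\|V(x)\|_{\rm op}\le4\delta^{\beta-1}$. Since $y^\beta\le y_\pi^\beta+y_\pi^{\beta-1}y$ for all $y\ge0$, the maximum in (12) is at most
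$$
\sum_i\mathbb E_\pi y_\pi(X_i)^\beta+\Bigl\|\sum_iV(X_i)\Bigr\|_{\rm op}.
$$

For independent $d\times d$ matrices with $0\preceq V_i\preceq\Lambda I$, the matrix Chernoff bound [27, Theorem 5.1.1] gives
$$
\mathbb E\Bigl\|\sum_i V_i\Bigr\|_{\rm op}\le2\Bigl\|\sum_i\mathbb EV_i\Bigr\|_{\rm op}+\Lambda\log d .
$$
The expected maximum is thus at most $3(n+1)E+4n\delta^\beta$. Finally $\mathbb E_\pi|Z|\le nE$, so (10) and (12) prove (b). ∎

### B.4 Proof of Corollary 4.3

Take $\sigma^2=n\,d_m(\mathcal F)^2/m$. Projection onto an optimal $m$-dimensional space has risk at most $2d_m(\mathcal F)^2$. Theorem 4.2 therefore gives $\mathfrak F_\beta\le C\log^2n\;d_m(\mathcal F)^2$.

Let $\Pi$ project onto the eigenvectors of the matrix $A$ in (9) with eigenvalue at least $1/2$. Its rank is at most $4\|A\|_{\rm F}^2$, and $\|(I-\Pi)\mathbf f\|_2\le2\|(I-A)\mathbf f\|_2$. Both claims now follow from (9). ∎

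## Appendix C. Proofs for Covariance Certification

### C.1 Proof of Theorem 3.1

We may assume $\mathscr M_\beta\ne\{0\}$. Choose $K_0\in\mathscr M_\beta$ of maximal rank. By convexity, its range contains the range of every member. We work on this range, where $K_0\succeq c_0I$ for some $c_0>0$.

The matrix $K_*$ is nonsingular there. Otherwise, passing to $(1-\epsilon)K_*+\epsilon K_0$ would gain at least $\sqrt{c_0\epsilon}$ in $\operatorname{tr}K^{1/2}$ from a zero eigenvalue, and lose only $O(\epsilon)$ from the others. First-order optimality now gives
$$
\operatorname{tr}(K_*^{-1/2}K)\le\operatorname{tr}K_*^{1/2}\qquad(K\in\mathscr M_\beta).
$$
Hence $\operatorname{tr}(N^{-1}K)\le1$, which implies $K\preceq N$.

For the converse, let $P$ be the empirical measure and put
$$
\Psi=\sup_{\sigma>0}\ \frac n\sigma\,\mathfrak F_\beta(P,\sigma^2/n).
$$
Order the eigenvalues of $K_*$ decreasingly. If $\lambda_j>0$, take $\sigma^2=\lambda_j$. Then $\Phi_\sigma(K_*)\ge j\lambda_j/2$, so (8) gives $j\sqrt{\lambda_j}\le8\Psi$. Summation yields
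$$
\sqrt{U_\beta}\le8(1+\log n)\Psi. \tag{13}
$$

Let $N'$ attain $\tau=\tau(\mathcal F)$, and let $\lambda>0$. Project the observations onto the eigenvectors of $N'$ with eigenvalue above $\lambda$. The total squared bias on $\mathcal F$ is at most $\lambda$, and the total variance is at most $\sigma^2\tau/\lambda$. Optimising $\lambda$ and applying Theorem 4.2 gives
$$
c\,n\mathfrak F_\beta/\log^2n\le2\sigma\sqrt\tau .
$$
Thus $\Psi\le C\log^2n\,\sqrt\tau$, and (13) proves the converse. The two displayed chains follow from Lemma 2.1. ∎

### C.2 Proof of Theorem 3.2

We use two known facts.

1. For every constant $\gamma>1$, the following gap problem is NP-hard [24, 25]. Given a set-cover incidence matrix $E$ with $D$ columns and an integer $k\ge1$, distinguish:
   - **Yes:** some $v\in\{0,1\}^D$ of weight at most $k$ satisfies $Ev=\mathbf 1$.
   - **No:** every cover uses at least $\gamma k$ columns.
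2. If the linear Gram matrices of two samples satisfy $G_{\mathbf y}\preceq\lambda^2G_{\mathbf x}$, then $\tau_L(\mathbf y)\le\lambda^{2\vartheta_L}\tau_L(\mathbf x)$. This follows by iterating [1, Proposition 5.11].

Put $s=2\vartheta_L\le1/4$ and $\gamma=5/s$. By adding zero columns, assume that $D$ is large and at least the number of rows.

*Random equations.* Put $J=D^{2\gamma+2}$ and $H=J^3$. Choose a dyadic probability $\pi$ with $1/(2D)\le(1-\pi)^k\le1/D$. Include each column in a set $T$ independently with probability $\pi$. With independent uniform coefficients $\alpha_a,\alpha_i'\in\{1,\dots,H\}$, define $y\in\mathbb Z^{D+1}$ by
$$
y^\top(v,1)=\sum_{a\in T}\alpha_av_a+\sum_i\alpha_i'\bigl((Ev)_i-1\bigr).
$$
Draw $J$ independent copies $y_j$. They are distinct with probability at least $1-J^2/H$.

In a Yes instance, with probability $1-o(1)$, at least $J/(4D)$ of them are orthogonal to $\bar v=(v,1)$.

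In a No instance, fix $v\in\mathbb R^D$. Either some $|(Ev)_i-1|$ is at least $1/2$, or the coordinates with $|v_a|\ge1/(2D)$ form a cover. Except with probability $D^{-\gamma}$, some random coefficient therefore multiplies a number of magnitude at least $1/(2D)$. Any interval of length $\zeta=1/(4D)$ then contains $y^\top(v,1)$ with probability at most $D^{-\gamma}+1/H$.

Slabs in $\mathbb R^{D+1}$ have VC dimension $O(D)$, so their expected uniform empirical deviation is $O(\sqrt{D/J})=o(D^{-\gamma})$. With probability $1-o(1)$, all $v$ and all intervals $I$ of length $\zeta$ satisfy
$$
\#\{j:y_j^\top(v,1)\in I\}\le pJ,\qquad p=3D^{-\gamma}. \tag{14}
$$

*The sample.* Let $e$ be the last basis vector and put $Y=4HD^2$. Let $M$ be the least power of two with $M\ge Y/(p\zeta)$. Define
$$
x_{j,i}=\frac1Y\Bigl(y_j+\frac{i\zeta}Me\Bigr),\qquad 1\le j\le J,\quad1\le i\le M.
$$
These points lie in the unit ball, and $n=JM=D^{O_L(1)}$. Put $\Lambda=n^2\bigl(\zeta/(YM^2)\bigr)^s$.

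*Yes instances.* Keep the points with $y_j\perp\bar v$. There are at least $n/(4D)$ of them. Apply the linear map
$$
x\mapsto2^{-1/2}\bigl(Y\bar v^\top x/\zeta,\ x\bigr),
$$
whose norm is at most $Y\sqrt{D+1}/\zeta$. The images lie in the unit ball and have first coordinate $i/(\sqrt2M)$.

For $\Sigma=\operatorname{diag}\bigl(\tfrac12,\tfrac1{2(D+1)}I\bigr)$, their distances from each other and from zero are at least $1/(2M)$. Thus $\frac12(2M)^{-2s}I$ belongs to their set $\mathscr M_s$. Apply Theorem 3.1 to the matched pair $(B_L,s)$, and then apply the second fact. Deleting points cannot increase $\tau_L$, so
$$
\tau_L(\mathbf x)\ge\frac{c\,\Lambda}{D^3\log^6n}. \tag{15}
$$

*No instances.* Let $\Pi_l$ average over dyadic blocks of $2^l$ consecutive indices $i$, with $j$ fixed. Couple a uniform sample point with the first point of its block.

Fix a unit vector $w$ and a level $u\in\mathbb R$. The interval $I_w$ has length at most $2^l\zeta/(YM)$, and has length zero if $w^\top e=0$. Otherwise, by (14), the level $u$ meets the projections of at most $pJ$ of the $J$ segments. Within each segment it meets at most one block. Lemma A.2 applies with $\Delta_l=p4^l\zeta/(YM^2)$ and gives
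$$
\|\mathbf f-\Pi_l\mathbf f\|_2^2\le n\Delta_l^s\qquad(f\in B_L).
$$

Suppose orthogonal projections $Q_l$ of ranks $m_l$ sum to $I$, and $\|Q_l\mathbf f\|_2\le\rho_l$. Cauchy–Schwarz gives
$$
\mathbf f\mathbf f^\top\preceq\Bigl(\sum_l\rho_l\sqrt{m_l}\Bigr)\sum_l\frac{\rho_l}{\sqrt{m_l}}Q_l,
\qquad\text{so}\qquad \sqrt{\tau_L}\le\sum_l\rho_l\sqrt{m_l}.
$$
Use the projections $\Pi_{l-1}-\Pi_l$, of ranks $n2^{-l}$, together with $\Pi_{\log_2M}$, of rank $J$. Since $|f|\le1$,
$$
\sqrt{\tau_L}\le nM^{-1/2}+n\Delta_0^{s/2}\sum_{l\ge1}2^{l(s-1/2)}\le Cn\Delta_0^{s/2}.
$$
The last step uses $s\le1/4$ and the choice of $M$. Hence $\tau_L\le Cp^s\Lambda\le CD^{-5}\Lambda$.

For large $D$, this bound and (15) differ by a factor at least $D$. Since $n=D^{O_L(1)}$, the theorem follows. ∎

## Appendix D. Proofs for Computational Optimality

Fix $0<\epsilon\le1/2$, and put $k=\lceil2/\epsilon\rceil$ and $m=\lceil n^\epsilon\rceil$. All statements below hold for sufficiently large $n$. Auxiliary randomness in a distinguisher can be fixed by averaging, so it need not be efficiently sampled.

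### D.1 A pseudorandom table of phases

**Lemma D.1.** Under Assumption 5.1, there are integers $D$ and $q$, with $D^k\le n^{3\epsilon/2}$ and $n^4\le q\le n^{O(1)}$, and jointly distributed arrays
$$
W\in\{0,1\}^{m\times D},\qquad\theta\in[0,1)^{D^k},\qquad\widetilde\Theta\in(q^{-1}\mathbb Z/\mathbb Z)^{m^k},
$$
with the following properties.

1. The table $\widetilde\Theta$ is computationally indistinguishable from uniform.
2. Each entry of $\Theta=W^{\otimes k}\theta$ is within $n^{-2}$ of the corresponding entry of $\widetilde\Theta$, modulo one.

*Proof.* Use the assumption with $\kappa=\lceil n^{\epsilon/k}\rceil$ and $\gamma=4k/\epsilon$, so that $\kappa^\gamma\ge n^4$. Put $D=\kappa\lceil\log_2q\rceil$. Then $D^k=n^{\epsilon+o(1)}$.

Let each row of $W$ list the binary digits of the corresponding row of $A$. Thus $A=WH$ for a fixed integer matrix $H$. For an independent uniform $s'\in\mathbb Z_q^D$, consider the map
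$$
(A,v)\mapsto(W,v+Ws').
$$
It sends an LWE pair to $(W,Ws''+e)$ with $s''$ uniform. It sends a uniform pair to $W$ together with an independent uniform vector. These two outputs are therefore indistinguishable.

Let $T_j$ be a uniform tensor over $\mathbb Z_q$ whose first $j$ indices have size $m$ and whose other $k-j$ indices have size $D$. Let $\mathcal W_j$ multiply by $W$ in index $j$ and add fresh noise to every entry.

Replacing one fibre at a time shows that $(W,\mathcal W_jT_{j-1})$ is indistinguishable from $(W,T_j)$, since there are polynomially many fibres. Apply $\mathcal W_k\cdots\mathcal W_{j+1}$ to both and chain the $k$ comparisons. It follows that
$$
\widetilde\Theta=q^{-1}\mathcal W_k\cdots\mathcal W_1T_0
$$
is indistinguishable from uniform.

Take $\theta=T_0/q$. The rows of $W$ sum to at most $D$, so the accumulated error in each entry is at most $kD^{k-1}n^{-4}\le n^{-2}$. ∎

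### D.2 Realising the table on an arbitrary design

**Lemma D.2.** Let $(\mathcal F,\beta)$ be matched with depth $\ell\ge4$. Take $\Sigma,r,S$ from Lemma B.1 and put $a=n^{-12\epsilon}r^\beta$. There are Borel maps $b:\mathcal X\to\mathbb Z_m^k$ and $\omega:\mathcal X\to[0,1]$, and a set $S'\subseteq S$ with $P(S')\ge P(S)/2$, such that
$$
\omega(x)=1,\qquad P\{y:b(y)=b(x)\}\le20\,tr^{-2\beta}\qquad(x\in S'). \tag{16}
$$
Moreover, for all $W$ and $\theta$ as in Lemma D.1, the function
$$
f_\Theta(x)=a\,\omega(x)\cos(2\pi\Theta_{b(x)})
$$
belongs to $\mathcal F$.

*Proof.* We first choose the cells. Draw independent $w_1,\dots,w_k\sim N(0,\Sigma)$ and put
$$
\xi_j(x)=m\,w_j^\top x/r,\qquad b_j(x)=\lfloor\xi_j(x)\rfloor\bmod m,\qquad\zeta=\frac1{60k}.
$$
A Gaussian variable with variance at least one has density at most $3/2$ modulo one. It therefore lies within $u$ of an integer with probability at most $3u$.

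Fix $x\in S$. Each of the following events has probability at most $1/10$.

- Some $\xi_j(x)$ lies within $2\zeta$ of an integer. Here we use $\|x\|_\Sigma\ge r$.
- Some $\|w_j\|_2^2$ exceeds $10k$. This is Markov's inequality.
- The cell of $x$ has mass above $20tr^{-2\beta}$.

To verify the last bound, note that $b_j(x)=b_j(y)$ puts $w_j^\top(x-y)/r$ within $1/m$ of an integer. A point at distance at least $r$ thus shares the cell of $x$ with probability at most $(3/m)^k\le1/n$. By (5) and (6), the expected cell mass is at most $2tr^{-2\beta}$, and Markov's inequality applies.

By Fubini's theorem, we can fix directions with $\|w_j\|_2^2\le10k$ so that the other two events fail on a set $S'$ of mass at least $P(S)/2$.

We next build three nonlinear layers.

*First layer.* For $l\le D$, let $g_l$ vanish at the integers and equal $W_{i\bmod m,\,l}$ on $[i+\zeta,i+1-\zeta]$ for every integer $i$. Let $g_0$ vanish within $\zeta$ of the integers and equal one at distance at least $2\zeta$ from them. Interpolate linearly in the gaps. The units are $g_l(\xi_j)$, for $0\le l\le D$ and $j\le k$.

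*Second layer.* For $\mathbf l\in[D]^k$, put
$$
\chi_{\mathbf l}=\Bigl(\sum_jg_{l_j}(\xi_j)-k+1\Bigr)_+,\qquad
\psi=\Bigl(\sum_jg_0(\xi_j)-k+1\Bigr)_+ .
$$
If $\psi(x)>0$, every $\xi_j(x)$ is farther than $\zeta$ from the integers. Then $\chi_{\mathbf l}(x)=\prod_jW_{b_j(x),l_j}$. Hence $u=\sum_{\mathbf l}\theta_{\mathbf l}\chi_{\mathbf l}$ satisfies $u(x)=\Theta_{b(x)}$ at such points.

*Third layer.* Put $\omega=\sin(\pi\psi/2)$, which does not depend on $W$ or $\theta$ and equals one on $S'$. At every point of $\mathcal X$,
$$
\tfrac12\sin\bigl(2\pi u+\tfrac\pi2\psi\bigr)-\tfrac12\sin\bigl(2\pi u-\tfrac\pi2\psi\bigr)=\omega\cos(2\pi\Theta_{b}). \tag{17}
$$

Finally, we bound the norm. Put $Q=n^{2\epsilon}$. Each layer has at most $Q$ units, all bounded by one. Every profile is $Q$-Lipschitz and vanishes at zero. The $\xi_j$ have norm at most $Q/r$, and every later linear combination has $\ell_1$ weight at most $Q$. Thus (17) belongs to $Q^6r^{-1}\mathcal N_4$, and $\mathcal N_4\subseteq\mathcal N_\ell$.

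For the Brownian ladder, Lemma A.1 places the first-layer units in one space $H^{(2)}$, with norms at most $Q^3/r$. It changes a bound $M$ for one layer to $Q^3\sqrt M$ for the next, including any identity layers added at the end. By induction, (17) has level-$\ell$ norm at most $Q^6r^{-\vartheta_{\ell-1}}$.

In both cases, multiplication by $a=Q^{-6}r^\beta$ gives a member of $\mathcal F$. ∎

We also use the notation $f_\Theta$ for arbitrary tables, for which it need not belong to $\mathcal F$. Note that
$$
\|f_\Theta-f_{\widetilde\Theta}\|_\infty\le2\pi an^{-2},\qquad a\le\sigma. \tag{18}
$$

### D.3 Proof of Theorem 5.2

*Certification.* We may assume $U_\beta>0$. Choose $\sigma$ attaining at least half of the supremum $\Psi$ in Appendix C.1. Apply Lemma D.2 in experiment (F).

Let $z'$ be a uniform sign vector independent of the table. For each cell $\mathsf c$, put
$$
R_{\mathsf c}=\sum_{i:b(x_i)=\mathsf c}\omega(x_i)z_i',\qquad V=\sum_{\mathsf c}(\mathbb ER_{\mathsf c}^2)^{1/2}.
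$$
By (16), a cell meeting $S'$ contains at most $20\sigma^2r^{-2\beta}$ sample points. Hence $V\ge1$ and $V\ge nP(S')r^\beta/(\sqrt{20}\,\sigma)$. Equations (5) and (13) give
$$
aV\ge c\,n^{-12\epsilon}\sqrt{U_\beta}/\log^2n. \tag{19}
$$

With $\operatorname{sgn}0=1$, define
$$
z_i=\operatorname{sgn}(R_{\mathsf c})\operatorname{sgn}(\cos2\pi\widetilde\Theta_{\mathsf c})\,z_i'\qquad\text{when }b(x_i)=\mathsf c.
$$
For a uniform table, the cosine signs are independent with bias $O(1/q)$. The vector $z$ would then be within $O(n/q)=o(1)$ of uniform in total variation. By Lemma D.1, polynomial-size circuits distinguish the actual $z$ from uniform with advantage $o(1)$.

On the other hand,
$$
z^\top\mathbf f_{\widetilde\Theta}=a\,\Xi,\qquad \Xi=\sum_{\mathsf c}|R_{\mathsf c}|\,|\cos2\pi\widetilde\Theta_{\mathsf c}|.
$$
Each table entry takes polynomially many values, so Lemma D.1 makes it close to uniform in total variation. Thus $\mathbb E|\cos2\pi\widetilde\Theta_{\mathsf c}|\ge1/2$ for every cell.

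Khintchine's inequality gives $\mathbb E\Xi\ge V/\sqrt8$, and Minkowski's inequality gives $\mathbb E\Xi^2\le V^2$. By Paley–Zygmund, $\Xi\ge V/\sqrt{32}$ with probability at least $1/32$. On this event, soundness and (18) imply
$$
\mathsf C(z)\ge z^\top\mathbf f_\Theta\ge a(\Xi-2\pi/n)\ge aV/8 .
$$

Comparing $\mathsf C(z)$ with a fixed number is a polynomial-size test. The inequality $\mathsf C(z)\ge aV/8$ therefore holds for uniform $z$ with probability at least $1/32-o(1)$. Since $\mathsf C\ge0$, its mean is at least $caV$. Taking $12\epsilon<\eta$ in (19) proves (a).

*Estimation.* We may assume $\mathfrak F_\beta>0$. Condition throughout on $X_0\in S'$. For a table $T$, generate responses from $f_T$ and consider the event
$$
\mathcal A=\bigl\{\,|\cos2\pi T_{b(X_0)}|\ge\tfrac12,\quad\hat f(X_0)\cos2\pi T_{b(X_0)}\le0\,\bigr\}.
$$

First let $T$ be uniform. Delete the signal from all observations in the cell of $X_0$. By (16), the expected number of such observations is at most $20\sigma^2r^{-2\beta}$. The Kullback–Leibler divergence between the joint laws before and after deletion is therefore at most
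$$
10a^2r^{-2\beta}=10n^{-24\epsilon}.
$$
After deletion, the data are independent of $T_{b(X_0)}$, so $\mathbb P(\mathcal A)\ge1/3-O(1/q)$. Pinsker's inequality gives $\mathbb P(\mathcal A)\ge1/3-o(1)$ before deletion.

Now fix the inputs, the Gaussian noise, and the estimator's coins. Each encoded response is a function of one table entry, which takes $q=n^{O(1)}$ values. The indicator of $\mathcal A$ is thus a polynomial-size circuit in $T$. Lemma D.1 gives $\mathbb P(\mathcal A)\ge1/3-o(1)$ for $T=\widetilde\Theta$.

Finally, generate the responses from $f_\Theta\in\mathcal F$, while still defining $\mathcal A$ through $\widetilde\Theta$. By (18), this changes the joint law by divergence $O(n^{-3})$. On $\mathcal A$ we have $|\hat f(X_0)-f_\Theta(X_0)|\ge a/3$.

Removing the conditioning and averaging over the table gives
$$
R(\hat f,\mathcal F)\ge a^2P(S')/36\ge c\,n^{-24\epsilon}\,\mathfrak F_\beta/\log n .
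$$
Taking $24\epsilon<\eta$ proves (b). ∎

### D.4 Proof of Corollary 5.4

Constants here may depend on $d$, $L$, and the density bound.

Partition $\mathcal X$ into $O(\rho^{-d})$ cells of diameter at most $\rho$. Couple $X\sim P$ with a fixed point of its cell. A slab of width $2\rho$ has mass $O(\rho)$, so Lemma A.2 applies with $\Delta=O(\rho^2)$. Every $f\in B_L$ is therefore within squared $L^2(P)$ distance $O(\rho^{2s})$ of a function constant on the cells.

Since $|f|\le1$, cell averaging has risk $O(\rho^{2s}+\rho^{-d}/n)$. Taking $\rho=n^{-1/(2s+d)}$ gives the upper bound.

For the lower bound, take $\Sigma=I/d$ in (2). By volume comparison, half the mass lies at distance at least $c(|Z|+1)^{-1/d}$ from $Z\cup\{0\}$. Hence $\mathfrak F_s\ge cn^{-2s/(2s+d)}$. Apply Theorem 5.2 to the matched pair $(B_L,s)$. ∎
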